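# The parallel complexity of proportional fairness

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how quickly an individual user's proportionally fair rate can be found. We consider networks with fixed routes in which all capacities and charges equal one, every resource carries three users, and every route has at most three resources. The max–min fair allocation is then the equal split. Yet estimating one user's proportionally fair rate to within one per cent is shown to be complete for polynomial time, under reductions that use polylogarithmic space. It therefore cannot be done in polylogarithmic parallel time unless every polynomial-time problem can be solved in polylogarithmic space. Without the two bounds of three, the same holds for estimates within a factor $N^{1-\delta}$, where $N$ is the number of users and $0<\delta<1$ is fixed. If either bound is lowered to two, polylogarithmic space suffices. With no complexity assumption, an algorithm that passes messages between users and their resources needs $\Omega(\sqrt N)$ rounds, in the worst case, to reach one per cent accuracy.

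## 1 Introduction

Kelly [13] introduced proportional fairness, and observed that with equal charges it agrees with max–min fairness when each flow meets a single bottleneck. He asked whether existing rate control algorithms could be adapted to the new criterion. Some of those algorithms find max–min fair rates in a number of round trips proportional to the number of distinct rates [2]. Convergent algorithms for proportional fairness were soon found [14]. Our purpose is to identify a limit on the speed of any such algorithm, distributed or centralized.

The known fast algorithms control aggregate utility [3], [4], [16]. With $N$ users, the method of Criado, Martínez-Rubio and Pokutta [3] comes within $\eta N$ of the optimum in $O(1/\eta)$ rounds, up to logarithmic factors. This gives all but a fraction $O(\eta)$ of the users their fair rates to within one per cent. We show that serving the remaining users is as hard to parallelize as an arbitrary polynomial-time computation.

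Section 2 fixes the model. Section 3 contains the main construction, which turns a system of linear inequalities into a network of users with identical utilities. The equal split is exactly optimal if the system has a bounded dual certificate. If the system instead has a suitable solution, even with only an inverse polynomial margin, one designated user gains a fixed percentage. The same network works for every smooth, increasing, strictly concave utility. In Section 4 a simple example gives the lower bound on rounds of communication.

Section 5 proves the main result, Theorem 3. Linear programming is known to be complete for polynomial time [6], even for approximate objective values [19] or non-negative data [20]. Those reductions rely on exact feasibility or exponentially fine precision. Neither is available here, since with unit charges a small constant error in aggregate utility already determines every rate to within one per cent. We use instead an encoding from the theory of interactive proofs, due in substance to Fortnow and Lund [9]; see also [7]. Kalai, Raz and Regev [12] have used related proof systems, with the same kind of reduction, to study the space complexity of linear programming.

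Section 6 shows that estimating a rate is equivalent, in logarithmic space, to solving a matrix game to inverse polynomial accuracy. It also shows that the hardness disappears when routes have two resources or resources have two users.

## 2 The model

Let $J$ be a set of resources and $S$ a set of $N$ users. Identify each user with its route, a non-empty subset of $J$, and let $A$ be the $0$–$1$ matrix with $A_{js}=1$ when $j\in s$. Given capacities $C$ and charges $m$, the network problem of [13] is as follows.

*NETWORK*$[A,C;m]$:
$$\text{maximize } \sum_s m_s\log x_s \quad\text{subject to } Ax\le C \quad\text{over } x\ge0 .$$

A feasible $x$ is optimal if and only if there are prices $\mu$ with
$$\frac{m_s}{x_s}=\sum_{j\in s}\mu_j,\qquad \mu\ge0,\qquad \mu^T(C-Ax)=0. \tag{1}$$
**Unless stated otherwise, all capacities and charges equal one.** The solution is then the *proportionally fair* allocation. By (1), $\sum_j\mu_j=N$, so every rate lies in $[1/N,1]$.

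A *utility* is an increasing, strictly concave, twice continuously differentiable function $U$ on $(0,1)$. It is extended to $[0,1]$ by continuity, with $U(0)=-\infty$ allowed. Examples are the $\alpha$-fair utilities of [17], for $0<\alpha<\infty$, and the functions $-(-\log x)^\alpha$, $\alpha\ge1$, of [13]. The following problem has a unique solution.

*SYSTEM*$(U,A)$:
$$\text{maximize } \sum_s U(x_s) \quad\text{subject to } Ax\le 1 \quad\text{over } x\ge0 .$$

Call a network *ternary* if every resource carries exactly three users and every route has at most three resources. In a ternary network the *equal split*, $x_s=1/3$ for all $s$, saturates every resource and is max–min fair. By the Lagrangian conditions it solves *SYSTEM*$(U,A)$ if and only if there is a vector $\mu\ge 0$ with
$$\sum_{j\in s}\mu_j=1,\qquad s\in S. \tag{2}$$
This condition does not involve $U$.

Write P for the class of problems decidable in polynomial time, and polyL for those decidable in space polylogarithmic in the input length. Polylogarithmic space is equivalent to polylogarithmic parallel time, measured as the depth of uniform Boolean circuits with no separate bound on size [1]. In particular polyL contains NC. It is generally believed that P is not contained in polyL; by padding, containment would give EXP = PSPACE. Computations in polylogarithmic space can be composed: their outputs have quasi-polynomial length, and any output bit can be recomputed when needed.

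## 3 A network that tests linear inequalities

A *system* $\Sigma$ consists of real variables $\xi_v$, one of which is the *root*, and a list of inequalities. Each inequality says that a sum of at most three literals $\pm\xi_v$, with repeats allowed, is at most zero. The *size* $L$ is the number of variables plus the number of inequalities.

Given non-negative multipliers for the inequalities, let $\Pi_v^+$ and $\Pi_v^-$ be their totals over the occurrences of $+\xi_v$ and $-\xi_v$ respectively.

- The system is *blocked* if there are multipliers with $\Pi_v^+\le1$ for all $v$, and with $\Pi_v^+-\Pi_v^-$ equal to $1$ at the root and $0$ elsewhere.
- The system is *$\beta$-free*, for $\beta>0$, if it has a solution with all $|\xi_v|\le1$ and with root at least $\beta$.

Given $\Sigma$ and an integer $h\ge0$, construct a network $\mathcal N(\Sigma,h)$ in four steps.

1. Take two complete binary trees of depth $h$. Each leaf is the root variable of its own copy of $\Sigma$, and each other node is a new variable. For each parent $a$ and child $b$ add the inequality $\xi_a-\xi_b-\xi_b\le0$. Add a variable $\xi_o$, with the inequality $\xi_o-\xi_a\le0$ for the top node $a$ of each tree.

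2. Represent $\xi_o$ by one user $o$. Represent every other variable $\xi_v$ by a *ring* of users $u_1,\dots,u_{2d}$, where $d$ is the largest of $2$ and the numbers of occurrences of $+\xi_v$ and of $-\xi_v$. Even-numbered users represent $+\xi_v$ and odd-numbered users represent $-\xi_v$. For each $i$ modulo $2d$, create a resource carrying $u_i$, $u_{i+1}$ and a new *filler* user.

3. For each inequality create a resource carrying one user for each of its literals, and add new fillers to bring the number to three. No ring user is used more than once in this step.

4. Take three copies, or *layers*, of the result. For each filler create a *tie* resource carrying its three copies.

The network is ternary, has $O(2^hL)$ users, and can be written down in space $O(h+\log L)$. The rings resemble those in the classical reduction to three-dimensional matching [10].

The trees act as an amplifier. At each level the number of variables doubles and their displacement halves. Doubling keeps the price at each resource bounded. Halving keeps the total loss of utility bounded, because that loss is quadratic in the displacement.

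**Theorem 1** *Let $\Sigma$ have size $L$, let $U$ be a utility, and let $x$ solve SYSTEM$(U,A)$ on $\mathcal N(\Sigma,h)$.*

*(i) If $\Sigma$ is blocked, then $x$ is the equal split.*

*(ii) If $\Sigma$ is $\beta$-free, then $x_o>1/3$.*

*(iii) If $\Sigma$ is $\beta$-free and $2^h\beta^2\ge12L$, then $x_o\ge(1+\gamma_U)/3$, where $\gamma_U\in(0,1)$ depends only on $U$. For $U=\log$ we may take $\gamma_U=1/40$.*

*Proof.* For (i) we construct a solution of (2), using the same prices in each layer. Give price $1/2$ to each of the two resources of $o$, and price $1/4$ to each parent–child inequality. In every copy of $\Sigma$ use half the blocking multipliers. Then (2) holds for $o$. For every other variable, the total price on positive occurrences equals that on negative occurrences, and this total is at most $1/2$.

Consider a ring. Let $\pi_i$ be the price of the inequality resource used by $u_i$, or zero if there is none. Give the resource shared by $u_i$ and $u_{i+1}$ the price
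$$c_i=\frac12-(-1)^i\sum_{k=1}^i(-1)^k\pi_k .$$
The balance just noted gives $c_{2d}=c_0=1/2$ and $0\le c_i\le1$. Also $c_{i-1}+c_i+\pi_i=1$, which is (2) for $u_i$. Finally, give each tie resource one minus the price of its filler's other resource. This proves (i).

For the remaining parts put
$$u(y)=\frac{U((1+y)/3)-U(1/3)}{U'(1/3)/3},\qquad G(z)=\sum_s u(3z_s-1).$$
Then $x$ maximizes $G$ over feasible rates $z$. We have $u(y)\le y$, and there are $\kappa>0$ and $y_0\in(0,1/2]$ with
$$u(y)\ge y-\kappa y^2\qquad\text{for } |y|\le y_0. \tag{3}$$
For $U=\log$, Taylor's theorem allows $\kappa=5/9$ and $y_0=1/20$.

Let $O$ be the set of the three copies of $o$. Define prices $\mu'$ equal to $1/2$ on ring resources and $0$ on inequality resources, with tie resources priced by the same rule as before. The route price is then $0$ for users in $O$ and $1$ for all others. So for feasible $z$,
$$\sum_{s\notin O}(3z_s-1)=\sum_j\mu'_j\,\big(3(Az)_j-3\big)\le0,$$
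and therefore
$$G(z)\le\sum_{s\in O}(3z_s-1). \tag{4}$$
The solution $x$ is unique, and hence the same in each layer. Thus $G(x)\le3(3x_o-1)$.

Now suppose $\Sigma$ is $\beta$-free. Set $\xi_o=1$, and give tree nodes at depth $k$ the value $2^{-k}$. In each copy of $\Sigma$ use the free solution, scaled so that its root equals $2^{-h}$. All the inequalities hold. Let $y_s$ be the value of the literal represented by user $s$, with $y_s=0$ for fillers. The rates
$$z_s=(1+\theta y_s)/3 \tag{5}$$
are feasible whenever $\theta\ge0$ and they are non-negative.

The values $y_s$ cancel around each ring, so they sum to $1$ over a layer. By (3), $G(z)>0$ for small $\theta>0$. Hence $G(x)>0$, which proves (ii).

The ring of an internal tree node has four users, and the rings of a copy of $\Sigma$ have at most $6L$ users in all. Under the hypothesis of (iii), the sum over one layer therefore satisfies
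$$\sum_s y_s^2\le1+2\sum_{k<h}2^k\cdot4\cdot4^{-k}+2\cdot2^h\cdot6L\cdot\frac{4^{-h}}{\beta^2}\le18, \tag{6}$$
and every $|y_s|\le1$. Take $\theta=\min\{y_0,1/(36\kappa)\}$ and $\gamma_U=\theta-18\kappa\theta^2$. Then
$$3(3x_o-1)\ge G(x)\ge G(z)\ge3\gamma_U. \tag{7}$$
For the logarithm, $\theta=1/20$ and $\gamma_U=1/40$. □

Since $1.01<0.99\times1.025$, an estimate of the proportionally fair rate $x_o$ to within one per cent distinguishes case (i) from case (iii).

## 4 An example: a distant constraint

Suppose that in each round every user may exchange arbitrary messages with the resources on its route. Users and resources have distinct names and may randomize. Initially they know only $N$ and their own neighbours. On a ternary network the max–min fair rates are available at once.

**Theorem 2** *There is a constant $c>0$ with the following property, for infinitely many $N$. For every such algorithm using fewer than $c\sqrt N$ rounds, there is a ternary network with $N$ users in which some user, with probability at least $1/2$, fails to estimate its proportionally fair rate to within one per cent.*

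*Proof.* The system $\xi_1\le\xi_2\le\dots\le\xi_D\le0$, with root $\xi_1$, is blocked. Without its last inequality it is $1$-free. Apply Theorem 1 to both systems, with $24D\le2^h<48D$. Add isolated resources with three users each to the second network, so that both have the same number $N=\Theta(D^2)$ of users.

A path from $o$ to a place where the networks differ must pass through rings for $\xi_1,\dots,\xi_D$. So after fewer than $D$ rounds the estimate made by $o$ has the same distribution in both networks. No estimate is correct for both. □

Thus no adaptation of the algorithm of [2] to proportional fairness can keep a bound that depends only on the number of distinct max–min fair rates. The obstacle here is distance, which a central controller could remove. We turn next to an obstacle that remains when the whole network is known.

## 5 Networks that evaluate circuits

An *averaging graph* is a rooted acyclic directed graph of the following kind. Each leaf has value $0$ or $1$. Each other node has two children, possibly equal, and its value is specified to be either their minimum or their mean. It is a finite Markov decision process.

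Associate with it a system that has a variable for each node and the same root. A leaf $v$ of value $0$ contributes $\xi_v\le0$, and a leaf of value $1$ contributes nothing. A minimum node $v$ with children $a,b$ contributes $\xi_v\le\xi_a$ and $\xi_v\le\xi_b$. A mean node contributes two new variables and the inequalities
$$\xi_v\le\eta_v+\eta'_v,\qquad 2\eta_v\le\xi_a,\qquad 2\eta_v'\le\xi_b. \tag{8}$$

**Lemma 1** *If the root has value $\beta>0$, the system is $\beta$-free. If the root has value $0$, the system is blocked.*

*Proof.* For the first statement use the node values, with $\eta_v=\xi_a/2$ and $\eta'_v=\xi_b/2$.

For the second, walk down from the root. At a minimum node move to a fixed child of value $0$, and at a mean node toss a fair coin. The walk visits only nodes of value $0$, each at most once. Let $f_v\le1$ be the probability that it visits $v$.

Give multiplier $f_v$ to the inequality of a leaf of value $0$, and to the chosen inequality of a minimum node. Give multipliers $f_v,f_v/2,f_v/2$ to the inequalities (8). Then $\Pi_v^+=f_v$, while $\Pi_v^-$ is the probability of entering $v$ from a parent. For $\eta_v$ and $\eta'_v$, both totals equal $f_v$. □

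A *circuit* with $n\ge2$ gates defines bits $v_1=1$ and $v_t=1-v_{i(t)}v_{j(t)}$ for $2\le t\le n$, where $i(t),j(t)<t$. It *accepts* if $v_n=1$. Deciding acceptance is complete for P under logarithmic-space reductions [11].

The next lemma restates the existence of public-coin proofs for P with a small verifier [9]. We include a direct proof, using the standard method of restricting a multilinear extension to a curve.

**Lemma 2** *From a circuit with $n$ gates one can construct, in space $O(\log^2n)$, an averaging graph with $2^{O(\log^2n)}$ nodes. Its root has value $0$ if the circuit accepts, and at least $1/2$ otherwise.*

*Proof.* Let $r=\lceil\log_2n\rceil$. Let $F$ be a field whose order $q$ is a power of two with $4rn\le q<8rn$. Give the gates distinct labels $b_t\in\{0,1\}^r$. Let $\chi_t$ be the multilinear polynomial equal to $1$ at $b_t$ and $0$ at the other points of $\{0,1\}^r$. Put $P_t=\sum_{k\le t}v_k\chi_k$, so that $P_0=0$. With the convention $i(1)=j(1)=1$,
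$$P_t(z)=P_{t-1}(z)+\chi_t(z)\big(1-P_{t-1}(b_{i(t)})P_{t-1}(b_{j(t)})\big),\qquad z\in F^r. \tag{9}$$

Fix distinct $\tau_0,\tau_1,\tau_2\in F$. For each $t\ge1$ and $z$, let $\zeta:F\to F^r$ be the curve of degree at most two that takes the values $z,b_{i(t)},b_{j(t)}$ at these three points. Call a univariate polynomial $g$ of degree at most $2r$ *admissible* for $(t,z,a)$ if
$$a=g(\tau_0)+\chi_t(z)\big(1-g(\tau_1)g(\tau_2)\big).$$
Admissible polynomials exist, by interpolation. By (9), the polynomial $g^*=P_{t-1}\circ\zeta$ is admissible exactly when $a=P_t(z)$.

Create a node $(t,z,a)$ for each $0\le t\le n$, $z\in F^r$ and $a\in F$. The node $(0,z,a)$ is a leaf, with value $0$ if $a=0$ and $1$ otherwise. For $t\ge1$ arrange that
$$\operatorname{val}(t,z,a)=\min_{g\text{ admissible}}\ \frac1q\sum_{\tau\in F}\operatorname{val}\big(t-1,\zeta(\tau),g(\tau)\big),$$
using a chain of minimum nodes and complete binary trees of mean nodes. The root is $(n,b_n,1)$.

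Every node has a name of $O(r\log q)=O(\log^2n)$ bits, and its children can be computed in that much space. The construction uses the wiring of the circuit but not the bits $v_t$.

Call $(t,z,a)$ *true* if $a=P_t(z)$, and *false* otherwise. By induction on $t$, choosing $g=g^*$, every true node has value $0$. At a false node every admissible $g$ differs from $g^*$, and so agrees with it at no more than $2r$ points. By induction again, a false node has value at least
$$(1-2r/q)^t\ge1-2rn/q\ge1/2 .$$
The root is true exactly when the circuit accepts. □

Combine the two lemmas with Theorem 1, taking $\beta=1/2$ and the least $h$ with $2^h\ge48L$. In polylogarithmic space we obtain a ternary *circuit network* with $N_0=2^{O(\log^2n)}$ users, whose proportionally fair rates satisfy
$$x_o=\frac13\ \text{ if the circuit accepts},\qquad x_o\ge\frac13\cdot\frac{41}{40}\ \text{ otherwise}. \tag{10}$$

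**Theorem 3** *Fix $0<\delta<1$. For networks with unit capacities and charges, the following statements are equivalent.*

*(a) P is contained in polyL.*

*(b) In ternary networks, a given user's proportionally fair rate can be estimated to within one per cent in polylogarithmic space.*

*(c) In ternary networks, one can compute in polylogarithmic space a list of estimates that are within one per cent for all but a fraction $2^{-(\log_2N)^\delta}$ of the users.*

*(d) In arbitrary networks, given a user $s$ with proportionally fair rate $x_s$, a number between $x_s$ and $N^{1-\delta}x_s$ can be computed in polylogarithmic space.*

*Moreover, (a) holds if for some utility $U$ a given user's rate under SYSTEM$(U,A)$ on ternary networks can be estimated in polylogarithmic space to relative error $\gamma_U/3$.*

*Proof.* Proportionally fair rates can be approximated to any fixed relative error in polynomial time, for instance by the linear program of Section 6. Each bit of the approximation is then a problem in P. Hence (a) implies (b), (c) and (d).

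By (10), statement (b) implies (a). The final assertion follows in the same way from Theorem 1, since $1+\gamma/3<(1-\gamma/3)(1+\gamma)$ for $0<\gamma<1$.

Suppose (c) holds. Fix an integer $k\ge1/\delta$, and take $M=2^{\lceil\log_2N_0\rceil^k}$ disjoint copies of the circuit network. This still needs only polylogarithmic space. The permitted fraction of errors is at most $1/N_0$, so at most $M$ of the $3M$ copies of $o$ receive a wrong estimate. A majority vote decides the circuit, and (a) follows.

Suppose (d) holds. Take $M$ disjoint copies of the circuit network, with $M$ to be chosen, and add one user $w$. For each of the $3M$ copies of $o$, add a resource of capacity $27/80$ shared by that copy and $w$. We restore unit capacities below. Up to a constant, the objective is $\bar G(x)+\log x_w$, where $\bar G$ is the sum over the copies of the function $G$ from Section 3. Let $x$ be the optimum.

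If the circuit accepts, then $\bar G\le0$ on feasible rates. The equal split has $\bar G=0$ and leaves $27/80-1/3=1/240$ for $w$. Hence
$$x_w\ge1/240. \tag{11}$$

If the circuit rejects, then (4) and the new capacities give $\bar G(x)\le3M/80$. The rates $z$ of (5) and (7), used in every copy, have $\bar G(z)\ge3M/40$. For small $t>0$, give the old users the rates $(1-t)x+tz$ and give $w$ the rate $x_w-t$. This is feasible, and by concavity it changes the objective by at least $3Mt/80+\log(1-t/x_w)$. The change cannot be positive, so letting $t\downarrow0$ gives
$$x_w\le\frac{80}{3M}. \tag{12}$$

To restore unit capacities, take $80$ copies of this whole network. Raise each capacity $27/80$ to $1$, and place $53$ extra users on that resource. Let the $80$ copies of each extra user share one further resource of unit capacity.

By (1), the former price $\mu_j$ of a modified resource is at most $2\cdot80/27<80$. Keep all former rates and prices. Give each extra user the rate $1/80$, and give its further resource the price $80-\mu_j$. Conditions (1) hold, so the rate of $w$ is unchanged.

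The final network has $N=O(MN_0)$ users. Take $M$ to be a sufficiently large fixed power of $N_0$, so that $N^{1-\delta}\cdot80/(3M)<1/240$. Then the estimate in (d) distinguishes (11) from (12), and (a) follows. □

The exponent in (d) is best possible, since the constant estimate $1$ is always within a factor $N$.

The networks in Theorem 3 have quasi-polynomial size. Polynomial size is enough if we ask for exact rates, or if users may choose very different charges.

**Theorem 4** *Under logarithmic-space reductions, for ternary networks with unit capacities:*

*(i) it is P-complete to decide whether, with unit charges, the proportionally fair and max–min fair allocations coincide;*

*(ii) it is P-hard to estimate a given user's rate under NETWORK$[A,1;m]$ to within one per cent, when the charges are integers written in binary.*

*Proof.* Evaluating a monotone circuit is P-complete [11]. As in [18], replace true inputs by $0$, false inputs by $1$, OR by minimum and AND by mean. For a circuit with $n$ nodes, the root has value $0$ if the output is true and at least $2^{-n}$ otherwise. Lemma 1 and Theorem 1(i),(ii), with $h=0$, give the hardness in (i). Membership in P follows from (2).

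For (ii), take $\beta=2^{-n}$ and $h=O(n)$ with $2^h\beta^2\ge12L$. In the construction replace each binary tree by a path of length $h$. Give charge $1$ to $o$, and charge $2^k$ to the ring users at depth $k$. Give charge $2^h$ to the ring users in the two copies of $\Sigma$, and to all fillers.

The proof of Theorem 1 now applies with weights. In the blocked case, price the two resources of $o$ at $1/2$ and the inequality from depth $k$ to depth $k+1$ at $2^{k-1}$. Multiply the blocking multipliers by $2^{h-1}$. A ring of charge $m$ then has equal totals, at most $m/2$, on its two signs. Replace $1/2$ by $m/2$ in the formula for $c_i$, and price each tie resource so that its fillers' route prices are $2^h$. Every route price now equals the user's charge, so the equal split is optimal.

In the free case, weight each term of $G$ by its charge. Inequality (4) follows from ring prices $m/2$. The weighted sum of squares has the same bound (6), so (7) holds. □

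## 6 Matrix games and flows

We first reduce the estimation of a rate to a linear program with small coefficients. Consider any network with unit capacities and charges, its proportionally fair allocation $x^*$, and any user $o$. For $0\le t\le1$ let
$$V(t)=\max\Big\{\sum_s\log x_s+tx_o:\ Ax\le1,\ x\ge0\Big\}.$$
Strong concavity on $(0,1]^S$ gives $\sum_s\log x_s\le V(0)-\|x-x^*\|^2/2$ for feasible $x$. Therefore
$$tx_o^*\le V(t)-V(0)\le tx_o^*+t^2/2 .$$

The prices for $V(t)$ sum to $N+tx_o\le2N$, so all the maximizing rates are at least $1/(2N)$. We may thus replace the logarithm below $1/(2N)$ by its tangent, without changing $V(t)$. Each user's term then has a derivative in $[1,2N+1]$, with Lipschitz constant $4N^2$.

Divide $[0,1]$ into $K$ equal intervals. On each interval, replace the derivative by its value at the left endpoint, rounded down to a multiple of $1/K$. This defines concave piecewise linear functions $\psi_s$, with $\psi_s(0)=0$. Let $W(t)$ be the maximum of $\sum_s\psi_s(x_s)$ over feasible rates. Apart from a constant independent of $t$, it differs from $V(t)$ by at most $5N^3/K$. Hence, for $t>0$ and $K\ge5N^3/t^2$,
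$$\left|\frac{W(t)-W(0)}{t}-x_o^*\right|\le3t. \tag{13}$$

Define the following problem, in which $1/\varepsilon$ is written in unary.

*GAME*$(B,\varepsilon)$: given a rational matrix $B$ with entries in $[-1,1]$, estimate to within $\varepsilon$ the value $\max_p\min_j\sum_ip_iB_{ij}$, where $p$ ranges over probability vectors.

**Theorem 5** *For networks with unit capacities and charges, the following problems are equivalent under logarithmic-space Turing reductions: estimating a proportionally fair rate in a ternary network to within one per cent; estimating such a rate in any network to within $\varepsilon$, with $1/\varepsilon$ in unary; and GAME.*

*Proof.* The first problem reduces to the second, since rates are at least $1/N$.

For the second, introduce a variable for each linear piece of each $\psi_s$. Then $W(t)=\max\{c^Ty:Ey\le1,\ y\ge0\}$, where $E$ has entries in $\{0,1,K\}$ and $1\le c_i\le2N+1$. Also $1\le W(t)\le3N^2$, and
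$$\frac1{W(t)}=\min_p\max_j\sum_i\frac{E_{ji}}{c_i}\,p_i .$$
After scaling and a change of sign this is the value of a game. Inverse polynomial accuracy suffices for (13).

It remains to reduce *GAME* to the first problem. By applying a test to $(B-c)/2$ for a grid of constants $c$, it is enough to distinguish value at most $0$ from value at least $2\varepsilon$. Round the entries down to multiples of $2/Q$, where $Q\ge2/\varepsilon$ is a power of two. In the second case the value is still at least $\varepsilon$. Repeat rows until their number $R$ is a power of two.

Each entry is now an average of $Q$ signs, so $R^{-1}\sum_iB_{ij}p_i$ is an average of $RQ$ literals $\pm p_i$. Using binary trees of the inequalities (8), form a system expressing
$$\xi_{\rm root}\le R^{-1}\sum_iB_{ij}p_i\ \text{ for all } j,\qquad -p_i\le0\ \text{ for all } i .$$
If the value is at least $\varepsilon$, this system is $(\varepsilon/R)$-free.

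If the value is at most $0$, the minimax theorem gives a probability vector $\sigma$ with $B\sigma\le0$. Enter tree $j$ with probability $\sigma_j$, and assign multipliers as in Lemma 1. The variable $p_i$ then has $\Pi^+\le1$ and $\Pi^+-\Pi^-=-(B\sigma)_i/R\ge0$. A multiplier on $-p_i\le0$ cancels this difference, so the system is blocked.

Theorem 1 now gives a ternary network of polynomial size that distinguishes the two cases. □

For the last theorem we use a result of Fenner, Gurjar and Thierauf [8]. In a bipartite graph with polynomially bounded integer weights, a minimum weight perfect matching can be found by uniform circuits of quasi-polynomial size and polylogarithmic depth, and hence in polylogarithmic space. The passage below from flows to matchings is standard.

**Theorem 6** *Consider networks with unit capacities and charges in which either every route has at most two resources, or every resource carries at most two users. Every proportionally fair rate can be estimated to within $\varepsilon$ in space polylogarithmic in the input length and $1/\varepsilon$.*

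*Proof.* By (13) it suffices to compute $W(t)$. In each case we express it as an optimal circulation.

In the first case, add private resources so that every route has exactly two. Users are then the edges of a multigraph on the resources. Pass to its bipartite double cover. This doubles the optimum, since a solution can be copied to the cover, and a solution on the cover can be averaged. Direct the edges from left to right. Add a hub, with unit-capacity arcs to the left vertices and from the right vertices. Feasible rates are now circulations, with concave reward $\psi_s$ on each arc representing $s$.

In the second case, impose $0\le x_s\le1$ directly and discard resources with fewer than two users. The remaining resources are the edges of a multigraph on the users. Again pass to the bipartite double cover. By linear programming duality, the optimum there equals
$$\min_{\mu\ge0}\ \sum_j\mu_j+\sum_s\psi_s^*\Big(\sum_{j\in s}\mu_j\Big),\qquad \psi_s^*(\lambda)=\max_{0\le x\le1}\{\psi_s(x)-\lambda x\}.$$
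This is a circulation problem with flow $\mu_j$ on edge $j$, and convex cost $\psi_s^*$ on the arc joining $s$ to a hub. Since $\psi_s^*$ is constant beyond $2N+1$, we may impose $\mu_j\le2N+1$.

In both cases all breakpoints and slopes are polynomially bounded multiples of $1/K$. Scale them to integers, and split each arc into parallel arcs of unit capacity and linear weight. There is an integral optimal circulation.

An integral circulation is a union of arc-disjoint cycles. It is therefore described by a permutation of the arcs, in which an unused arc is fixed and a used arc is sent to an arc leaving its head. Conversely, each such permutation describes a circulation. Choosing the best permutation is a weighted bipartite perfect matching problem, with polynomial size and weights, and [8] applies. □

## 7 Concluding remarks

Three users per resource and three resources per route are enough for a proportionally fair allocation to carry out a general computation, even with identical users and identical resources. Any rate control algorithm that converges on the networks of Section 5 evaluates the underlying circuit, and the answer can be read from one user's rate. These are worst-case results, and they are consistent with rapid convergence for most users or on special topologies.

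The construction also bears on throughput. In case (i) of Theorem 1 the maximum of $\sum_sx_s$ is $N/3$, by (2). In case (iii) it is at least $N/3+1$, by (5) with $\theta=1$. Parallel algorithms for packing programs reach relative error $\varepsilon$ in time polynomial in $\log N$ and $1/\varepsilon$ [5], [15]. Unless P is contained in polyL, this cannot be improved to a polynomial in $\log N$ and $\log(1/\varepsilon)$, even for the matrices of ternary networks.

We have not shown that one per cent estimation with unit charges is P-complete under logarithmic-space reductions. A fast parallel algorithm for it would place P in polyL, but we cannot conclude that P = NC. By Theorem 5, this remaining question is the same as the corresponding question for matrix games at inverse polynomial accuracy.

## References

[1] A. Borodin, On relating time and space to size and depth. *SIAM Journal on Computing* **6**, 733–744, 1977.

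[2] A. Charny, D.D. Clark and R. Jain, Congestion control with explicit rate indication. *Proc. IEEE ICC*, 1995.

[3] F. Criado, D. Martínez-Rubio and S. Pokutta, Fast algorithms for packing proportional fairness and its dual. arXiv:2109.03678.

[4] J. Diakonikolas, M. Fazel and L. Orecchia, Fair packing and covering on a relative scale. arXiv:1808.02517.

[5] J. Diakonikolas and G. Kornowski, Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.

[6] D. Dobkin, R.J. Lipton and S. Reiss, Linear programming is log-space hard for P. *Information Processing Letters* **8**, 96–97, 1979.

[7] U. Feige and J. Kilian, Making games short. *Proc. ACM STOC*, 1997.

[8] S. Fenner, R. Gurjar and T. Thierauf, Bipartite perfect matching is in quasi-NC. *Proc. ACM STOC*, 2016.

[9] L. Fortnow and C. Lund, Interactive proof systems and alternating time-space complexity. *Theoretical Computer Science* **113**, 55–73, 1993.

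[10] M.R. Garey and D.S. Johnson, *Computers and Intractability*. Freeman, 1979.

[11] R. Greenlaw, H.J. Hoover and W.L. Ruzzo, *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press, 1995.

[12] Y.T. Kalai, R. Raz and O. Regev, On the space complexity of linear programming with preprocessing. *Proc. ITCS*, 2016.

[13] F.P. Kelly, Charging and rate control for elastic traffic. *European Transactions on Telecommunications* **8**, 33–37, 1997. Correction by R. Johari and F.P. Kelly.

[14] F.P. Kelly, A.K. Maulloo and D.K.H. Tan, Rate control for communication networks: shadow prices, proportional fairness and stability. *Journal of the Operational Research Society* **49**, 237–252, 1998.

[15] M. Luby and N. Nisan, A parallel approximation algorithm for positive linear programming. *Proc. ACM STOC*, 1993.

[16] J. Marašević, C. Stein and G. Zussman, A fast distributed stateless algorithm for α-fair packing problems. arXiv:1502.03372.

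[17] J. Mo and J. Walrand, Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking* **8**, 556–567, 2000.

[18] C.H. Papadimitriou and J.N. Tsitsiklis, The complexity of Markov decision processes. *Mathematics of Operations Research* **12**, 441–450, 1987.

[19] M. Serna, Approximating linear programming is log-space complete for P. *Information Processing Letters* **37**, 233–236, 1991.

[20] L. Trevisan and F. Xhafa, The parallel complexity of positive linear programming. *Parallel Processing Letters* **8**, 527–533, 1998.
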